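\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Sharp iteration counts for geometrical inverse preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The MinCos method of Chehab and Raydan approximates the inverse of a symmetric positive definite matrix $A$ by minimizing $F(X)=1-\cos(XA,I)$, and it is known to converge. For every $A$, we determine its worst-case number of iterations up to absolute constants. The answer involves the critical points of the characteristic polynomial. When the smallest eigenvalue alone tends to zero, the count grows like the square root of the condition number, and we find the exact constant. The CauchyCos method is also covered.
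\end{abstract}

\section{Introduction}

Approximate inverses for preconditioning are often built by applying a descent method to $\|I-XA\|_F$; see, e.g., \cite{ChowSaad,Saad,VA}. For a symmetric positive definite matrix $A$, Chehab and Raydan \cite{CR16} proposed to minimize $F(X)=1-\cos(XA,I)$ instead. Their main theorems state that two gradient-type schemes, MinCos and CauchyCos, converge to $A^{-1}$. No rate is given there or in the sequel \cite{CR19}.

Two kinds of estimates can be drawn from the literature on related methods. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A$, let $\kappa=\lambda_n/\lambda_1$, and let $\mu_1\le\dots\le\mu_{n-1}$ be the zeros of the derivative of the characteristic polynomial of $A$. Estimates of the first kind bound a single step from an arbitrary point. An exact line search on a scale-invariant function such as $F$ is optimal over a plane \cite[Theorem 3.2]{ZHG}, so it inherits the factor $(\kappa-1)/(\kappa+1)$ of the minimal residual method (MinRes). Neymeyr's sharp bound for preconditioned eigensolvers \cite{Neymeyr} is also of this kind. These bounds lead to $O(\kappa\log(1/\epsilon))$ iterations for accuracy $\epsilon$. Estimates of the second kind are local. With exact steps, MinCos is a preconditioned steepest descent method for a Rayleigh quotient, and the asymptotic factor of Samokish \cite{Samokish,Ovt} becomes
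\[
q=\frac{\mu_{n-1}-\mu_1}{\mu_{n-1}+\mu_1}.
\]
An asymptotic gain from rescaling has also been proved for coordinate descent by Zverovich, Hutchings and Gauthier \cite[Theorem 4.3]{ZHG}. Local results do not say how long one must wait for the better factor.

In this work we determine that delay. Let $N(\epsilon)$ be the worst-case number of MinCos iterations needed to reduce the sine of the angle between $XA$ and $I$ by a factor $\epsilon\le1/2$. We prove, with an absolute constant $c>0$, that
\[
\max\Big\{\frac{\log\epsilon}{\log q},\,cK\Big\}\le N(\epsilon)\le\frac{\log\epsilon}{\log q}+67K,
\qquad K=\frac{\lambda_n}{\sqrt{\lambda_1\mu_1}}.
\]
Both bounds hold for each individual matrix. If $\lambda_1\to0$ and the other eigenvalues are fixed, then $q$ stays away from $1$ and $K$ has order $\sqrt\kappa$. The count $O(\kappa\log(1/\epsilon))$ is then replaced by $\Theta(\sqrt\kappa+\log(1/\epsilon))$, although the method stores no previous direction. In this regime we also obtain the exact leading term of $N(\epsilon)$.

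Section 2 contains the upper bound, the lower bound and the asymptotic formula, with self-contained proofs. Section 3 presents examples, one of which separates MinCos from MinRes at the usual initial guess. Section 4 comments on the scope of the results.

\section{Iteration counts for the gradient-type methods}

Throughout, $A$ is symmetric positive definite, has order $n\ge3$, and is not a multiple of $I$. Matrices carry the Frobenius inner product and vectors the Euclidean one. As in \cite{CR16,CR19}, the initial guess $X^{(0)}$ is symmetric positive semidefinite, commutes with $A$, and satisfies $\|X^{(0)}A\|_F=\sqrt n$. We call such a guess \emph{admissible}. The \emph{standard} guess is $(\sqrt n/\|A\|_F)I$. An iteration of the MinCos Algorithm reads
\begin{gather*}
w_k=\ip{X^{(k)}A}{I},\qquad D_k=\frac1n\Big(I-\frac{w_k}{n}X^{(k)}A\Big),\\
\alpha_k=\left|\frac{n\ip{D_kA}{I}-w_k\ip{X^{(k)}A}{D_kA}}
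{\ip{D_kA}{I}\ip{X^{(k)}A}{D_kA}-w_k\|D_kA\|_F^2}\right|,\\
Z^{(k+1)}=X^{(k)}+\alpha_kD_k,\qquad
X^{(k+1)}=\pm\sqrt n\,\frac{Z^{(k+1)}}{\|Z^{(k+1)}A\|_F},
\end{gather*}
where the sign is that of the trace of $Z^{(k+1)}A$. If $X^{(k)}=A^{-1}$, the sequence is continued as a constant. If the denominator of $\alpha_k$ vanishes at any other point, we make the limiting choice $Z^{(k+1)}=D_k$.

Let $\theta_k$ be the angle between $X^{(k)}A$ and $I$. We measure the error by
\[
\sigma_k=\Big\|I-\frac{w_k}nX^{(k)}A\Big\|_F=\sqrt n\,\sin\theta_k .
\]
It is equivalent to the usual merit functions, because
\[
\sigma_k^2\le 2nF(X^{(k)})=\|I-X^{(k)}A\|_F^2\le2\sigma_k^2 .
\]
For $0<\epsilon<1$, we define $N(\epsilon)$ as the least $k$ such that $\sigma_k\le\epsilon\sigma_0$ for every admissible guess.

In a common orthonormal eigenbasis of $A$ and $X^{(0)}$, all the iterates are diagonal. Put $\Lambda=\diag(\lambda_1,\dots,\lambda_n)$ and $e=(1,\dots,1)^T$. Let $y_k$ be the diagonal of $(w_k/n)X^{(k)}A$, and let $r_k=e-y_k$. Then
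\begin{equation}\label{basic}
\ip{r_k}{y_k}=0,\qquad \ip{r_k}{e}=\|r_k\|^2=\sigma_k^2,\qquad \|y_k\|=\sqrt n\cos\theta_k .
\end{equation}
Conversely, every nonzero vector $y_0\ge0$ with $y_0\perp e-y_0$ arises from an admissible guess. We omit the index $k$ when only one iterate is involved.

\subsection{Properties of the step length}

Let $P_k$ be the orthogonal projector onto $y_k^\perp$. For $\sigma_k>0$ define
\begin{equation}\label{defs}
\begin{gathered}
a_k=\ip{\Lambda r_k}{r_k},\qquad \tau_k=\frac{a_k}{\|P_k\Lambda r_k\|^2},\qquad
\beta_k=1-\tau_k\frac{\ip{\Lambda r_k}{y_k}}{\|y_k\|^2},\\
d_k=\tau_kP_k\Lambda r_k=(\beta_k-1)y_k+\tau_k\Lambda r_k,\qquad \Delta_k=\|d_k\|^2 .
\end{gathered}
\end{equation}
Here $P_k\Lambda r_k\neq0$, since its inner product with $r_k$ is $a_k>0$. If $\sigma_k=0$ we set $a_k=\Delta_k=0$. As $\|\Lambda r_k\|^2\le\lambda_na_k$, we have
\begin{equation}\label{Delta}
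\Delta_k=\ip{d_k}{r_k}=\tau_ka_k\ge a_k/\lambda_n .
\end{equation}
We call step $k$ \emph{exact} if $\beta_k\ge0$ and \emph{inexact} otherwise. Because of the absolute value in $\alpha_k$, an inexact step is not an optimal line search. Such steps do occur (see Section 3), so we must account for them. The exact case of the next lemma is the planar optimality noted in \cite{ZHG}, combined with the Kantorovich bound.

\begin{lemma}\label{step}
For all $k$ we have $w_k>0$, and if $\sigma_k>0$ then $y_{k+1}$ is a positive multiple of $|\beta_k|y_k+\tau_k\Lambda r_k$. If step $k$ is exact, then
\[
y_{k+1}=y_k+d_k,\qquad r_{k+1}\perp\Lambda r_k,\qquad \sigma_{k+1}^2=\sigma_k^2-\Delta_k .
\]
If moreover $0<l\le\ip{\Lambda v}{v}\le u$ for all unit vectors $v\perp y_k$, then
\begin{equation}\label{kant}
\sigma_{k+1}\le\frac{u-l}{u+l}\,\sigma_k .
\end{equation}
\end{lemma}
\begin{proof}
Clearly $w_0>0$. Suppose that $w_k>0$. By (\ref{basic}) and (\ref{defs}), the orthogonal projection of $e$ onto ${\rm span}\{y,\Lambda r\}$ is $y+d=\beta y+\tau\Lambda r$. In matrix form it is $b_1X^{(k)}A+b_2D_kA$, with $b_1=\beta w_k/n$ and $b_2=n\tau>0$. Cramer's rule for the normal equations shows that the denominator of $\alpha_k$ vanishes exactly when $b_1=0$, and that otherwise $\alpha_k=|b_2/b_1|$. So the diagonal of $Z^{(k+1)}A$ is a positive multiple of $|\beta|y+\tau\Lambda r$. The inner product of the latter vector with $e$ is at least $\ip{y+d}{e}=\|y+d\|^2>0$. Hence the plus sign is chosen and $w_{k+1}>0$.

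If $\beta\ge0$, then $y_{k+1}$ is the projection $y+d$ itself, which gives the three relations. Finally, $\tau$ minimizes $\|r-tP\Lambda r\|$ over $t$, and the choice $t=2/(l+u)$ yields (\ref{kant}).
\end{proof}

\begin{lemma}\label{inexact}
If step $k$ is inexact, then
\[
\theta_k-\theta_{k+1}\ge\frac1{4\sigma_k}\sqrt{\frac{a_k}{\lambda_n}}\ge\frac1{4\sqrt\kappa}.
\]
Consequently $\{\sigma_k\}$ is nonincreasing, and there are at most $2\pi\sqrt\kappa$ inexact steps.
\end{lemma}
\begin{proof}
We have $\tau\Lambda r=(1+|\beta|)y+d$. Thus $y_{k+1}$ is a positive multiple of $v=by+d$, where $b=1+2|\beta|$. Since $d\perp y$,
\[
\|v\|\le2\tau\|\Lambda r\|,\qquad \ip ve=b\|y\|^2+\Delta,\qquad \|y\|\,\|v\|\le b\|y\|^2+\Delta/2 .
\]
Using $\|y_{k+1}\|=\ip ve/\|v\|$ and (\ref{Delta}), we obtain
\[
\|y_{k+1}\|-\|y_k\|\ge\frac{\Delta}{2\|v\|}\ge\frac{a}{4\|\Lambda r\|}\ge\frac14\sqrt{\frac a{\lambda_n}} .
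\]
The left side equals $\sqrt n(\cos\theta_{k+1}-\cos\theta_k)$. So $\theta_{k+1}<\theta_k$, and the left side is at most $\sigma_k(\theta_k-\theta_{k+1})$. The remaining claims follow from $a\ge\lambda_1\sigma^2$ and $\theta_0<\pi/2$.
\end{proof}

For steepest descent on a quadratic, the ratio of consecutive errors is monotone \cite{Akaike,Forsythe}. We now adapt that idea to the rescaled iteration. Set
\[
E_k=\ip{\Lambda^{-1}y_k}{y_k},\qquad M_k=\Delta_k/E_{k+1}.
\]

\begin{lemma}\label{mono}
If step $0$ is exact, then all steps are exact, $E_1\ge\beta_0^2E_0$, and
\[
\Delta_k\le M_0E_{k+1},\qquad \Delta_{k+1}\le\big(1+\sqrt{M_0/\lambda_1}\,\big)^2\Delta_k\qquad(k\ge0).
\]
For the standard guess, step $0$ is exact.
\end{lemma}
\begin{proof}
Let step $k$ be exact. Since $r_k\perp y_k$,
\begin{equation}\label{energy}
E_{k+1}=\beta_k^2E_k+\tau_k^2a_k .
\end{equation}
We may assume that $\sigma_{k+1}>0$. From $\ip{\Lambda r_{k+1}}{r_k}=0$ and $\ip{y_{k+1}}{r_k}=\Delta_k$ we get $\ip{d_{k+1}}{r_k}=(\beta_{k+1}-1)\Delta_k$. As $d_k=r_k-r_{k+1}$, it follows that
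\[
\ip{d_{k+1}}{d_k}=(\beta_{k+1}-1)\Delta_k-\Delta_{k+1}.
\]
With $x=\|d_{k+1}\|/\|d_k\|$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{beta}
\beta_{k+1}\ge1-x+x^2\ge\max\{3/4,\,x\}.
\end{equation}
So step $k+1$ is exact. By (\ref{energy}) and (\ref{beta}), $E_{k+2}\ge x^2E_{k+1}$, that is, $M_{k+1}\le M_k$. This proves the first bound. For the second, (\ref{energy}) and the triangle inequality give
\[
\beta_{k+1}\sqrt{E_{k+1}}\le\sqrt{E_{k+2}}\le\sqrt{E_{k+1}}+\|d_{k+1}\|/\sqrt{\lambda_1}.
\]
Hence $x^2-x\le\beta_{k+1}-1\le x\sqrt{M_k/\lambda_1}$, and so $x\le1+\sqrt{M_0/\lambda_1}$.

For the standard guess, $y_0$ is the projection of $e$ onto the line through $\Lambda e$. The derivation of (\ref{beta}) then applies to $k=-1$, with $r_{-1}=e$ and $d_{-1}=y_0$.
\end{proof}

\subsection{Critical points of the characteristic polynomial}

Let $B$ be the compression of $\Lambda$ to $e^\perp$, that is, $\Lambda$ restricted to $e^\perp$ and followed by the orthogonal projection onto $e^\perp$. A bar denotes deletion of the first coordinate, and
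\[
h=\sum_{i=2}^n\frac1{\lambda_i}.
\]
By the Cauchy--Schwarz inequality and $h\ge1/\lambda_2$, every vector $v$ satisfies
\begin{equation}\label{cs}
\ip{\bar v}{\bar e}^2\le h\ip{\Lambda v}v,\qquad \|\bar v\|^2\le h\ip{\Lambda v}v .
\end{equation}
The description of the spectrum of $B$ below is known; see \cite{Pereira}.

\begin{lemma}\label{crit}
The eigenvalues of $B$ are $\mu_1,\dots,\mu_{n-1}$. Moreover,
\begin{equation}\label{mu}
\mu_{n-1}-\mu_1\ge\Big(1-\frac2n\Big)(\lambda_n-\lambda_1),\qquad \mu_{n-1}\ge\frac23\lambda_n,\qquad
\frac1{2h}\le\mu_1\le\lambda_1+\frac1h .
\end{equation}
If $\|v\|=1$ and $t=|\ip ve|$, then
\begin{equation}\label{ray}
\lambda_1+(\mu_1-\lambda_1)(1-t)^2\le\ip{\Lambda v}v\le\lambda_n-(\lambda_n-\mu_{n-1})(1-t)^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\chi(x)=\det(xI-\Lambda)$. Cramer's rule, in an orthonormal basis containing $e/\sqrt n$, gives
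\[
\frac{\det(xI-B)}{\chi(x)}=\frac1n\ip{(xI-\Lambda)^{-1}e}{e}=\frac{\chi'(x)}{n\chi(x)} .
\]
Write $e_i$ for the coordinate vectors. The Rayleigh quotients of $e_1-e/n$ and $e_n-e/n$ show that $\mu_1-\lambda_1$ and $\lambda_n-\mu_{n-1}$ are at most $(\lambda_n-\lambda_1)/n$. This gives the first two claims in (\ref{mu}). For $v\perp e$, adding the inequalities (\ref{cs}) gives $\|v\|^2\le2h\ip{\Lambda v}v$. The vector $(-h,\bar\Lambda^{-1}\bar e)\perp e$ has Rayleigh quotient at most $\lambda_1+1/h$. This completes (\ref{mu}).

For (\ref{ray}), the vector $u=v-\ip ve e_1$ is orthogonal to $e$, and $\|u\|\ge|1-t|$. Since $(\Lambda-\lambda_1I)e_1=0$,
\[
\ip{(\Lambda-\lambda_1I)v}v=\ip{(\Lambda-\lambda_1I)u}u\ge(\mu_1-\lambda_1)(1-t)^2 .
\]
The upper bound is obtained in the same way from $e_n$ and $\lambda_nI-\Lambda$.
\end{proof}

In particular, $0<q<1$ and $\max\{\sqrt\kappa,\lambda_n/\mu_1\}\le K\le\kappa$. By (\ref{basic}), the unit vector $r_k/\sigma_k$ has $t=\sigma_k$. Therefore
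\begin{equation}\label{key}
\lambda_n\Delta_k\ge a_k\ge\sigma_k^2\,m(\sigma_k),\qquad m(\sigma)=\lambda_1+(\mu_1-\lambda_1)(1-\sigma)^2 .
\end{equation}
Thus an eigenvalue $\lambda_1\ll\mu_1$ can slow the exact steps only while $\sigma_k$ is close to $1$.

\subsection{Global convergence rate of the MinCos Algorithm}

We first bound the amount by which an exact step can fall short of the factor $q$.

\begin{lemma}\label{deficit}
If step $k$ is exact, then $\sigma_{k+1}\le q^{1-f(\sigma_k)}\sigma_k$, where
\[
f(\sigma)=\begin{cases}6\sigma,&\sigma\le1/2,\\ 1,&1/2<\sigma\le2,\\ 26/\sigma^2,&\sigma>2.\end{cases}
\]
\end{lemma}
\begin{proof}
The middle case is trivial. Write $1/q=1+\gamma$, with $\gamma=2\mu_1/(\mu_{n-1}-\mu_1)$. Suppose that the numbers in (\ref{kant}) satisfy $2l/(u-l)\ge t\gamma$ for some $t\in[0,1]$. Then $\sigma_{k+1}\le q^t\sigma_k$, because $1+t\gamma\ge(1+\gamma)^t$.

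Let $\sigma\le1/2$, and put $s=1-(1-\sigma)^2\le2\sigma$. A unit vector $v\perp y$ has $|\ip ve|=|\ip vr|\le\sigma$. By (\ref{ray}) we may take
\[
l=(1-s)\mu_1+s\lambda_1,\qquad u=(1-s)\mu_{n-1}+s\lambda_n .
\]
By (\ref{mu}), $u-l\le(1+2s)(\mu_{n-1}-\mu_1)$. So we can use $t=(1-s)/(1+2s)\ge1-3s\ge1-6\sigma$.

Let $\sigma>2$. If $m(\sigma)\ge6\mu_1$, then (\ref{key}) and (\ref{mu}) give
\[
\sigma_{k+1}^2/\sigma_k^2\le1-6\mu_1/\lambda_n\le1-4\mu_1/\mu_{n-1}\le q^2 .
\]
Otherwise $1-\lambda_1/\mu_1\le6/(\sigma-1)^2\le24/\sigma^2$. We then take $l=\lambda_1$ and $u=\lambda_n$. By (\ref{mu}) we can use $t=(\lambda_1/\mu_1)(1-2/n)$, and $t\ge1-26/\sigma^2$ because $\sigma^2\le n$.
\end{proof}

\begin{theorem}\label{upper}
For every admissible guess, the MinCos iterates satisfy
\[
\sigma_k\le q^{\,k-66K}\sigma_0\qquad\text{for all }k\ge0 .
\]
Hence $X^{(k)}\to A^{-1}$, and $N(\epsilon)\le\log\epsilon/\log q+67K$ for $0<\epsilon<1$.
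\end{theorem}
\begin{proof}
There are at most $2\pi K$ inexact steps. By Lemma \ref{deficit}, it suffices to show that the sum of $f(\sigma_k)$ over the exact steps is at most $59.5K$. For these steps, (\ref{key}) gives
\begin{equation}\label{drop}
\sigma_k-\sigma_{k+1}\ge\frac{\sigma_km(\sigma_k)}{2\lambda_n}.
\end{equation}
Note that $m(\sigma)\ge\max\{\lambda_1,\mu_1(1-\sigma)^2\}$ for $\sigma\le2$, and $m(\sigma)\ge\mu_1$ for $\sigma>2$.

For $\sigma_k\le1/2$, (\ref{drop}) yields $\sigma_k\le(8\lambda_n/\mu_1)(\sigma_k-\sigma_{k+1})$. By telescoping, these steps contribute at most $24K$.

For $\sigma_k>2$ we have $\sigma_{k+1}^2\le(1-\mu_1/\lambda_n)\sigma_k^2$. Summing a geometric series backwards from the last such step gives $\sum\sigma_k^{-2}\le\lambda_n/(4\mu_1)$. These steps contribute at most $6.5K$.

It remains to count the exact steps with $1/2<\sigma_k\le2$. Let $0<\xi\le1$. Each of them with $|1-\sigma_k|\ge\xi$ lowers $\sigma_k$ by at least $\mu_1\xi^2/(4\lambda_n)$. So on each side of $1$, at most $1+4\lambda_n/(\mu_1\xi)\le5\lambda_n/(\mu_1\xi)$ of them have $\xi\le|1-\sigma_k|\le2\xi$. Applying this to those of $\xi,2\xi,4\xi,\dots$ that do not exceed $1$, we get
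\begin{equation}\label{count}
\#\{k\text{ exact}:\ 1/2<\sigma_k\le2,\ |1-\sigma_k|\ge\xi\}\le\frac{20\lambda_n}{\mu_1\xi}.
\end{equation}
For $\xi=\sqrt{\lambda_1/\mu_1}$ this bound is $20K$. The steps with $|1-\sigma_k|<\xi$ lower $\sigma_k$ by at least $1/(4\kappa)$, so they number at most $1+8\xi\kappa\le9K$. The total is $(24+6.5+20+9)K=59.5K$.
\end{proof}

\subsection{Optimality of the rate and of the delay}

To use Lemma \ref{mono} we need to control the first entry $\eta_k$ of $y_k$. Put $p_k=\ip{\bar r_k}{\bar e}$. From (\ref{basic}) and (\ref{cs}),
\begin{equation}\label{eta}
1-\eta=\sigma^2-p,\qquad \eta(2-\eta)=1-\sigma^2+\|\bar r\|^2,\qquad \max\{p^2,\|\bar r\|^2\}\le ha .
\end{equation}
In particular,
\begin{equation}\label{eta2}
ha\le\sigma^4\quad\Longrightarrow\quad \eta\le1\ \text{ and }\ |\eta|\le|1-\sigma^2|+ha .
\end{equation}

\begin{theorem}\label{lower}
There is an absolute constant $c>0$ such that, for every $A$ and every $0<\epsilon\le1/2$,
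\[
N(\epsilon)\ge\max\{\log\epsilon/\log q,\ cK\}.
\]
\end{theorem}
\begin{proof}
For the first term we use the classical worst case of steepest descent. Let $v_1,v_{n-1}$ be unit eigenvectors of $B$ for $\mu_1,\mu_{n-1}$, and put
\[
u_k=q^k\big(\sqrt{\mu_{n-1}}\,v_1+(-1)^k\sqrt{\mu_1}\,v_{n-1}\big),\qquad \tau_*=\frac2{\mu_1+\mu_{n-1}} .
\]
Then $\ip{Bu_k}{u_k}/\|Bu_k\|^2=\tau_*$ and $u_{k+1}=u_k-\tau_*Bu_k$. Let $y_0$ be the projection of $e$ onto the line through $e-tu_0$. It is positive for small $t$, and $r_0/t\to u_0$ as $t\to0$. If $r_k/t\to u_k$, then $y_k\to e$, $\tau_k\to\tau_*$ and $\beta_k\to1$ by (\ref{defs}), so $r_{k+1}/t\to u_{k+1}$. Thus $\sigma_k/\sigma_0\to q^k$ for each $k$, and $q^{N(\epsilon)}\le\epsilon$.

For the second term we may assume $\kappa\ge144$, since $N(\epsilon)\ge1$ and $K\le\kappa$. Put $t=\kappa^{-1/2}$ and
\[
y_0=\Big(0,\frac{1+t}{1+t^2},1,\dots,1,\frac{1-t}{1+t^2}\Big)^T,\qquad
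r_0=\Big(1,\frac{t^2-t}{1+t^2},0,\dots,0,\frac{t^2+t}{1+t^2}\Big)^T .
\]
These vectors are orthogonal, so they come from an admissible guess. The vector $v=r_0-e_1$ is orthogonal to $y_0$, has norm at most $\sqrt2\,t$, and has last entry at least $t$. Hence
\[
1\le\sigma_0^2\le1+2/\kappa,\qquad a_0\le3\lambda_1,\qquad
\|P_0\Lambda r_0\|\ge\frac{\ip{\Lambda r_0}v}{\|v\|}\ge\frac{\lambda_nt}{\sqrt2}.
\]
It follows that $\tau_0\le6/\lambda_n$ and $\Delta_0\le18/\kappa$. Also $\ip{\Lambda r_0}{y_0}\le\lambda_nt$ and $\|y_0\|\ge1$, so $\beta_0\ge1-6t\ge1/2$. Lemma \ref{mono} therefore applies. Since $E_0\ge h/2$, we have $M_0\le144/(\kappa h)$, and $M_0/\lambda_1\le72$ because $\lambda_nh\ge2$. As $\sigma_k\le2$, the entries of $y_k$ are at most $3$ in modulus, so $E_k\le9h+\eta_k^2/\lambda_1$. With $g=\lambda_1h$, the lemma gives
\begin{equation}\label{boot}
\Delta_{k+1}\le100\,\Delta_k,\qquad \Delta_k\le\frac{144}\kappa\Big(9+\frac{\eta_{k+1}^2}g\Big).
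\end{equation}
On the other hand, $\epsilon\le1/2$ forces
\begin{equation}\label{need}
\sum_{k<N(\epsilon)}\Delta_k\ge3/4 .
\end{equation}

Set $C_1=1440$, $C_2=10^4C_1$ and $g_0=(2C_2)^{-2}$. If $g\ge g_0$, then (\ref{boot}) and $|\eta_{k+1}|\le3$ bound $\kappa\Delta_k$ by an absolute constant. So (\ref{need}) gives $N(\epsilon)\ge c\kappa\ge cK$.

Let $g<g_0$, and put $J=\kappa\sqrt g/(2C_2)$. We claim that $\Delta_k\le C_1/\kappa$ whenever $k+1\le J$. This holds for $k=0$. Let $k\ge1$ with $k+1\le J$, and assume the claim for smaller indices. By (\ref{boot}), $\Delta_j\le C_2/\kappa$ for all $j\le k+1$. Hence
\[
|1-\sigma_{k+1}^2|\le\frac{(k+1)C_2}\kappa\le\frac{\sqrt g}2,\qquad
ha_{k+1}\le h\lambda_n\Delta_{k+1}\le C_2g\le\frac{\sqrt g}2 .
\]
In particular $ha_{k+1}\le\sigma_{k+1}^4$, and (\ref{eta2}) gives $\eta_{k+1}^2\le g$. The second inequality in (\ref{boot}) now proves the claim. Since $JC_1/\kappa<3/4$, (\ref{need}) implies $N(\epsilon)>J$. Finally, $\kappa\sqrt g=\lambda_n\sqrt{h/\lambda_1}\ge K/\sqrt2$ by (\ref{mu}).
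\end{proof}

\begin{remark}
The second guess in this proof has $\sigma_1^2\ge(1-18/\kappa)\sigma_0^2$. So no uniform one-step contraction factor is better than $1-O(1/\kappa)$, and Theorem \ref{upper} cannot be obtained by iterating such a factor.
\end{remark}

\subsection{A small isolated eigenvalue}

In this subsection $n$ is fixed, $\lambda=\lambda_1\to0$, and $\lambda_2,\dots,\lambda_n$ stay in a fixed compact subset of $(0,\infty)$. Let $\nu$ be the largest zero of the derivative of $\prod_{i\ge2}(x-\lambda_i)$. As in Lemma \ref{crit}, $\nu$ is the largest eigenvalue of the compression $\bar B$ of $\bar\Lambda$ to $\bar e^\perp$. The numbers $h$, $\nu$ and $\mu_1$ are bounded above and away from zero. All $O$ and $o$ terms below are uniform in $k$ and in the initial guess. We magnify the region $\sigma\approx1$ by setting
\[
z_k=\frac{1-\sigma_k^2}{2\sqrt{\lambda h}} .
\]

\begin{lemma}\label{plateau}
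Fix $T,C>0$. For iterates with $|z|\le T$ and $a\le C\lambda$, the vector $\zeta=\lambda^{-1/2}\big(\bar r-(p/h)\bar\Lambda^{-1}\bar e\big)$ is bounded and orthogonal to $\bar e$, and
\begin{gather*}
E=h(1+z^2)+o(1),\qquad a/\lambda=1+z^2+\ip{\bar B\zeta}\zeta+o(1),\\
\|P\Lambda r\|^2/\lambda=\|\bar B\zeta\|^2+o(1).
\end{gather*}
Moreover, all iterates with $|z|\le T$ satisfy
\begin{equation}\label{fast}
\Delta\ge(1-o(1))\,\frac{4\lambda}\nu(1+z^2).
\end{equation}
\end{lemma}
\begin{proof}
By (\ref{eta}), $\bar r$, $p$ and $\eta$ are $O(\sqrt\lambda)$. The second identity in (\ref{eta}) then gives $\eta=z\sqrt{\lambda h}+O(\lambda)$, and the first gives $p=-z\sqrt{\lambda h}+O(\lambda)$. The formula for $E=\eta^2/\lambda+h+o(1)$ follows. The vector $\zeta$ is bounded, and it is orthogonal to $\bar e$ by the definitions of $p$ and $h$. Therefore
\[
a=\lambda(1-\eta)^2+p^2/h+\lambda\ip{\bar B\zeta}\zeta,
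\]
which yields the formula for $a$. Next,
\[
\Lambda r=\big(0,(p/h)\bar e+\sqrt\lambda\,\bar\Lambda\zeta\big)+O(\lambda),\qquad y=(0,\bar e)+O(\sqrt\lambda),
\]
so $P\Lambda r=(0,\sqrt\lambda\,\bar B\zeta)+O(\lambda)$.

To prove (\ref{fast}), choose a constant $C\ge4\lambda_n(1+T^2)/\nu$. If $a>C\lambda$, use (\ref{Delta}). Otherwise put $b=\ip{\bar B\zeta}\zeta$. Since $\|\bar B\zeta\|^2\le\nu b$,
\[
\frac\lambda\Delta=\frac{\lambda\|P\Lambda r\|^2}{a^2}\le\frac{\nu b}{(1+z^2+b)^2}+o(1)\le\frac\nu{4(1+z^2)}+o(1).\qedhere
\]
\end{proof}

The next lemma shows that few iterations are spent before $z_k$ is almost nonnegative.

\begin{lemma}\label{entry}
All but $O(\lambda^{-1/4})$ steps are exact and have $z_k\ge-O(\sqrt\lambda)$.
\end{lemma}
\begin{proof}
By Lemma \ref{inexact} and (\ref{key}), an inexact step with $|1-\sigma_k|\ge\lambda^{1/4}$ lowers $\theta_k$ by at least a constant times $\lambda^{1/4}$. For the other inexact steps, $\theta_k$ lies in an interval of length $O(\lambda^{1/4})$ and drops by at least $1/(4\sqrt\kappa)$. So there are $O(\lambda^{-1/4})$ inexact steps.

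We next prove by induction that $\eta_k\ge-\lambda\sqrt{hE_k}$. This holds for $k=0$ because $\eta_0\ge0$. The inequality is invariant under positive scaling of the vector. So we may replace $y_{k+1}$ by $|\beta|y+\tau\Lambda r$, for which the two quantities are
\[
\tilde\eta=|\beta|\eta+\tau\lambda(1-\eta),\qquad \tilde E=\beta^2E+\tau^2a .
\]
If $\eta\le1$, then $\tilde\eta\ge|\beta|\eta\ge-\lambda\sqrt{h\beta^2E}$. If $\eta>1$, then $\eta-1\le p\le\sqrt{ha}$ by (\ref{eta}), so $\tilde\eta\ge-\lambda\sqrt{h\tau^2a}$. This completes the induction. Since $E_k\le\eta_k^2/\lambda+nh$, a negative $\eta_k$ satisfies $(1-\lambda h)\eta_k^2\le nh^2\lambda^2$. Thus $\eta_k\ge-O(\lambda)$.

It follows that $\sigma^2-1-C\lambda\le ha$ for some constant $C$. Indeed, this is clear if $ha>\sigma^4$. Otherwise $-O(\lambda)\le\eta\le1$ by (\ref{eta2}), and we use the second identity in (\ref{eta}). By (\ref{Delta}), every exact step therefore satisfies
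\[
\sigma_{k+1}^2-1-C\lambda\le\Big(1-\frac1{h\lambda_n}\Big)(\sigma_k^2-1-C\lambda).
\]
So only $O(\log(1/\lambda))$ exact steps have $\sigma_k^2>1+(C+1)\lambda$.
\end{proof}

\begin{theorem}\label{sharp}
For every fixed $0<\epsilon<1$,
\[
N(\epsilon)=\Big(\frac\pi4+o(1)\Big)\,\nu\sqrt{\frac h{\lambda_1}}\qquad\text{as }\lambda_1\to0 .
\]
This count is attained by all admissible guesses of the form
\begin{equation}\label{worst}
y_0=(0,\bar e-\sqrt{\lambda_1}\,u)+O(\lambda_1),\qquad u\perp\bar e,\quad \bar Bu=\nu u,\quad\nu\|u\|^2=1 .
\end{equation}
\end{theorem}
\begin{proof}
Put $\delta=(2/\nu)\sqrt{\lambda/h}$. We must show that $\delta N(\epsilon)\to\pi/2$. Fix $T>0$. For an exact step,
\begin{equation}\label{riccati}
z_{k+1}-z_k=\delta\,\frac{\nu\Delta_k}{4\lambda}.
\end{equation}

For the upper bound, discard the $o(1/\delta)$ exceptional steps of Lemma \ref{entry}. By (\ref{fast}) and (\ref{riccati}), each remaining step with $z_k\le T$ increases $\arctan z_k$ by at least $(1-o(1))\delta$. Since $z_k\ge-o(1)$, there are at most $(\pi/2+o(1))/\delta$ such steps. If $z_k>T$, then $1-\sigma_k\ge T\sqrt{\lambda h}$. By (\ref{count}), at most $C/(T\delta)$ of these steps have $\sigma_k>1/2$, where $C$ does not depend on $T$. Finally, an exact step with $\sigma_k\le1/2$ multiplies $\sigma_k^2$ by at most $1-\mu_1/(4\lambda_n)$, so $O(1)$ such steps achieve the reduction $\epsilon$. Thus $\limsup\delta N(\epsilon)\le\pi/2+C/T$.

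For the lower bound, take a guess satisfying (\ref{worst}). One such guess is the projection of $e$ onto the line through $(0,\bar e-\sqrt\lambda\,u)$. Then $z_0=o(1)$, $a_0=O(\lambda)$ and $\zeta=u+o(1)$. Lemma \ref{plateau} and (\ref{defs}) give
\[
\tau_0=2/\nu+o(1),\quad\Delta_0=(4/\nu+o(1))\lambda,\quad\beta_0=1+o(1),\quad E_0=h+o(1).
\]
By Lemma \ref{mono}, all steps are exact, $M_0\le(1+o(1))4\lambda/(\nu h)$, and $\Delta_{k+1}=O(\Delta_k)$. We claim that
\begin{equation}\label{slow}
\Delta_k\le(1+o(1))\frac{4\lambda}\nu(1+z_k^2)\qquad\text{whenever }z_k\le T .
\end{equation}
To keep the error terms uniform in $k$, we carry out the induction on the cruder bound $\Delta_k\le5\lambda(1+T^2)/\nu$. Both bounds hold for $k=0$. Suppose that the crude bound holds for $k-1$ and that $z_k\le T$. Then $\Delta_k$ and $\Delta_{k+1}$ are $O(\lambda)$, with constants independent of $k$. Hence $z_{k+1}=z_k+o(1)$ and $a_{k+1}=O(\lambda)$, and Lemma \ref{plateau} gives $E_{k+1}=h(1+z_k^2)+o(1)$. Now $\Delta_k\le M_0E_{k+1}$ yields (\ref{slow}), which implies the crude bound for $k$ when $\lambda$ is small.

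By (\ref{riccati}) and (\ref{slow}), $\arctan z_k$ grows by at most $(1+o(1))\delta$ per step while $z_k\le T$. During these steps $\sigma_k/\sigma_0=1-o(1)>\epsilon$. So this guess needs at least $(\arctan T-o(1))/\delta$ iterations. Letting $T\to\infty$ in both bounds completes the proof.
\end{proof}

\subsection{Convergence rate of the CauchyCos Algorithm}

The CauchyCos Algorithm of \cite{CR16} uses $-\nabla F(X^{(k)})=D_kA$ in place of $D_k$, both in $\alpha_k$ and in $Z^{(k+1)}$.

\begin{theorem}
Theorems \ref{upper}, \ref{lower} and \ref{sharp} hold for the CauchyCos Algorithm, with all spectral quantities computed from $A^2$.
\end{theorem}
\begin{proof}
Put $W^{(k)}=X^{(k)}A^{-1}$. Then $W^{(k)}A^2=X^{(k)}A$ and $Z^{(k+1)}A^{-1}=W^{(k)}+\alpha_kD_k$, and $\alpha_k$ is the MinCos step length for $A^2$ at $W^{(k)}$. So $\{W^{(k)}\}$ is a MinCos sequence for $A^2$, with the same errors $\sigma_k$. The map $X\mapsto XA^{-1}$ is a bijection between the admissible guesses for $A$ and those for $A^2$.
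\end{proof}

\section{Examples}

\subsection{MinCos versus MinRes from the standard guess}

Let $A=\diag(2t^2,1-t,1+t)$ with $t\to0^+$, and fix $\epsilon\le1/2$. Here $\nu=1$ and $h\to2$. The standard guess gives $y_0=(0,1-t,1+t)^T+O(t^2)$, which is (\ref{worst}) with $u=(1,-1)^T/\sqrt2$. By Theorem \ref{sharp}, MinCos takes $(1+o(1))\,\pi/(4t)$ iterations. So the worst case can occur at the guess used in practice.

MinRes, started at the same matrix $\omega I$ with $\omega=\sqrt3/\|A\|_F\to\sqrt{3/2}$, produces the residuals
\[
R_0=I-\omega A,\qquad R_{k+1}=R_k-\frac{\ip{R_k}{AR_k}}{\|AR_k\|_F^2}AR_k .
\]
Its first step length is a smooth even function of $t$ with value $1$ at $t=0$. Hence $R_1=\diag(1,(1-\omega)t,(\omega-1)t)+O(t^2)$, and $\|R_2\|_F/\|R_1\|_F=1-O(t^2)$. The relations $R_{k+1}\perp AR_k$ give $\|R_{k+1}\|_F^2=\ip{R_{k+2}}{R_k}$, so the ratios $\|R_{k+1}\|_F/\|R_k\|_F$ are nondecreasing. Also $\|R_1\|_F>0.9\|R_0\|_F$ for small $t$. Therefore MinRes needs at least a constant times $t^{-2}$ iterations to reduce its residual by the factor $\epsilon$.

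\subsection{Inexact steps and indefinite iterates}

Let $n=102$ and $A=\diag(1,15,1,\dots,1)$, and let $X^{(0)}A$ be a positive multiple of $\diag(3,1,0,\dots,0)$. In these coordinates $y_0=(1.2,0.4,0,\dots,0)^T$, and
\[
\tau_0=105.44/173.984,\qquad \beta_0=1-2.1\,\tau_0<0 .
\]
So admissible guesses can produce inexact steps.

It is stated in \cite{CR16} that the iterates from the standard guess remain positive semidefinite. We have not used this property, and it can fail. Let $A$ have the eigenvalues $1$ and $2$, each with multiplicity $j$, and the simple eigenvalue $4$. The first step is exact by Lemma \ref{mono}. So $X^{(1)}$ is a positive multiple of $\varphi(A)$, where the affine function $\varphi$ minimizes $\sum_i(1-\lambda_i\varphi(\lambda_i))^2$. As $j\to\infty$, $\varphi(x)\to(3-x)/2$, and so $X^{(1)}$ is indefinite for large $j$.

Theorem \ref{upper} provides a substitute. If $k\ge66K+\log(2\sqrt n)/\log(1/q)$, then $\sigma_k\le1/2$, and the entries of $y_k$ lie in $[1/2,3/2]$. From then on $X^{(k)}$ is positive definite, and $X^{(k)}A$ has condition number at most $3$.

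\section{Final remarks}

The worst-case cost of the MinCos Algorithm consists of a linear phase with factor $q$ and a delay of order $K$, and neither can be improved for any matrix. By (\ref{mu}), $\mu_1$ is comparable to $\lambda_1+1/h$. The gain over the bound $\kappa\log(1/\epsilon)$ is thus large when $1/\lambda_1$ dominates the trace of $A^{-1}$. When it does not and $\kappa$ is large, Theorem \ref{lower} shows that the worst-case gain is only a constant factor.

Lemmas \ref{step} and \ref{inexact} remain valid, with the same proofs, for the operator $Y\mapsto YA$ on the space of all matrices. So a normalized guess with $w_0>0$ that does not commute with $A$ still satisfies $\sigma_k\le\big(\frac{\kappa-1}{\kappa+1}\big)^{k-2\pi\sqrt\kappa}\sigma_0$. Our sharp results assume commutativity, exact arithmetic and no dropping. They make no claim about the sparse versions in \cite{CR16}, or about methods that retain earlier directions, such as those studied in \cite{VA}.

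\end{document}
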